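# Opportunistic Approachability: A Complete Class Theorem, and When the Exact Image Can Be Approached

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies repeated games with vector payoffs in which the unobserved mixed actions of the opponent are asymptotically confined to an unknown convex set $Q$. Responding to calibrated forecasts is known to drive the average payoff to an enlargement of the convex image of $Q$ under a goal function. This fact underlies a recent "best of many worlds" guarantee for adaptive conformal inference. We ask which families of targets a single strategy can attain, and whether the enlargement is needed. The answer depends on whether the confinement comes with a rate.

Without a rate, we prove a complete class theorem: everything that an arbitrary strategy guarantees, over all $Q$ at once, is also guaranteed by a fixed response to calibrated forecasts. This gives a necessary and sufficient dual condition for arbitrary families of targets and identifies all the minimal ones.

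With a rate, however slow, a suitable calibrated forecaster can do strictly better. The exact images are then attainable if and only if the map from $Q$ to its image is of Baire class one. They are always attainable when the response and the sets $Q$ are semialgebraic. For polyhedral goal functions and general convex sets, the criterion becomes a condition on triples of cells, which the conformal game violates.

## 1. Introduction

Blackwell (1956) characterized the convex sets toward which a learner can steer an average vector payoff. Opportunistic approachability (Bernstein, Mannor and Shimkin, 2014) asks for more. The learner fixes a desirable payoff $m^\star(q)$ against each mixed action $q$. If the opponent happens to stay close to a convex set $Q$, the average payoff should approach a target built from $m^\star(Q)$.

Principato and Stoltz (2025) apply this theory to adaptive conformal inference [ACI], a setting due to Gibbs and Candès (2021). Their goal function is discontinuous, and they twice give up on a smaller target. In their Section 3.2, they replace $Q$ by its shrinking neighborhoods, which they describe as a technical step. In their Appendix D, they add closures to the targets of Bernstein et al. (2014), because one step of the original proof fails without them.

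Both concessions come from the analysis of one strategy. We ask whether they bind every strategy and, more generally, which "best of many worlds" guarantees exist.

### 1.1 Related Works

**Opportunistic approachability.** Approaching a set by responding to calibrated forecasts goes back to Perchet (2009). Bernstein et al. (2014) and Principato and Stoltz (2025) show that this approaches the enlarged images. Marinov et al. (2026) obtain polynomial rates toward the exact image, for any response function, when the opponent's points of $Q$ are observed and lie exactly in $Q$. They also note that a discontinuity rules out a finite-horizon guarantee for opponents that are merely close to $Q$. Here the learner only sees samples, and the exact image may be out of reach even against opponents who stay in $Q$ after finitely many rounds.

**Several targets.** Mannor, Perchet and Stoltz (2014) discuss admissible targets in another model, where the target depends on the average of the opponent's moves. Hu, Tian and Yang (2026) solve finitely many coupled approachability problems against an unrestricted opponent. Mannor, Tsitsiklis and Yu (2009) and AmaniHamedani and Walton (2026) determine the best approachable level of an objective under constraints, also against an unrestricted opponent. We know of no earlier characterization of the attainable families of targets indexed by $Q$.

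**Topological criteria in statistics.** For i.i.d. data, Cover (1973), Dembo and Peres (1994) and Boeken et al. (2026) relate consistent testing to countable unions of closed sets. The case of singleton sets $Q$ in Theorem 16 is an estimation counterpart of those results. For larger sets, the relevant topology is the one on the space of convex sets, and pointwise regularity of $m^\star$ no longer suffices.

**Borrowed tools.** Our forecaster uses the fixed-point method of Kakade and Foster (2008) and Foster and Hart (2021). Our converse results adapt the locking sequences of Blum and Blum (1975); a similar covering argument is used for topological games by Scheepers (1995). Step 3 of Appendix A.1 is the classical argument on minimal compact-valued maps (see Christensen, 1982).

### 1.2 Contributions and Outline

We make two contributions.

**(i) A complete class theorem.** For the usual Cesàro restrictions, every strategy is dominated by a fixed response to calibrated forecasts. It follows that the targets of Principato and Stoltz for ACI are minimal. It also follows that the closure-free statement fails for every strategy in some $2\times2$ game.

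**(ii) Exact targets under any rate.** Given any rate for the Cesàro convergence, we build a calibrated forecaster whose forecasts fall exactly in prescribed closed sets. We then characterize when the exact images are attainable. The characterization does not depend on the rate.

Section 2 describes the setting. Sections 3 and 4 state the two contributions, and Section 5 treats examples, including ACI. The longer proofs are in the appendices.

**Notation.** Norms are Euclidean unless indicated otherwise. The closed $\varepsilon$-neighborhood of a set $S$ is $S^\varepsilon$, and $\operatorname{ri}$ denotes the relative interior. Families of compact sets carry the Hausdorff distance. We use the fact that the union of a compact family of compact sets is compact. We denote by $\mathcal P$ the countable set of polytopes of $\mathbb R^d$ with rational vertices. For every compact convex $S$ and every $\varepsilon>0$, some $P\in\mathcal P$ satisfies $S\subseteq P\subseteq S^\varepsilon$.

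## 2. Setting and Objectives

Let $\mathcal A$ and $\mathcal B$ be finite sets, and let $m:\mathcal A\times\mathcal B\to\mathbb R^d$ be extended bilinearly. We write $\Delta=\Delta(\mathcal B)$, and $\mathcal K$ for the compact space of non-empty compact convex subsets of $\Delta$.

At round $t$, the opponent picks $q_t\in\Delta$ based on the past. The learner picks $a_t$, possibly at random, and $b_t\sim q_t$ is drawn independently of this randomization. The learner observes $b_t$ but not $q_t$. The average payoff is $\overline m_T=\frac1T\sum_{t\le T}m(a_t,b_t)$.

### 2.1 Worlds and Restrictions

A *modulus* is a sequence $\rho_T\to0$ with $\rho_T\ge1/T$. A *world* is a pair $(Q,S)$, where $Q\in\mathcal K$ and $S\subset\mathbb R^d$ is non-empty, compact and convex.

**Definition 1 (restrictions).** An opponent is *$Q$-restricted* if $\frac1T\sum_{t\le T}d(q_t,Q)\to0$ a.s. It is *$(Q,\rho)$-restricted* if this average is $O(\rho_T)$ a.s., with a constant that may be random. A strategy *guarantees* the world $(Q,S)$ if $d(\overline m_T,S)\to0$ a.s. against all $Q$-restricted opponents. It *$\rho$-guarantees* the world if this holds against all $(Q,\rho)$-restricted opponents.

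The learner knows $\rho$ but not $Q$. The modulus may be as slow as one likes, and a single modulus eventually dominates any countable collection of moduli. An opponent with $q_t\in Q$ from some round on is $(Q,\rho)$-restricted for every $\rho$.

### 2.2 Responses and Their Images

A *response function* is any map $p^\star:\Delta\to\Delta(\mathcal A)$. Its *goal function* is $m^\star(q)=m(p^\star(q),q)$.

**Definition 2 (images).** The *exact image* and the *enlarged image* of $Q\in\mathcal K$ are
$$\mathcal I(Q)=\operatorname{cl}\operatorname{conv}m^\star(Q)\qquad\text{and}\qquad\mathcal C_Q=\mathcal C_Q(p^\star)=\bigcap_{\eta>0}\operatorname{cl}\operatorname{conv}m^\star(Q^\eta\cap\Delta).$$

A forecaster with outputs $z_t\in\Delta$ is *calibrated* if $\frac1T\sum_{t\le T}\mathbf 1_{z_t\in E}(z_t-\delta_{b_t})\to0$ a.s., for every Borel set $E$ and every opponent. The *calibrated response* strategy draws $a_t\sim p^\star(z_t)$.

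If $p^\star$ is measurable, this strategy guarantees all the worlds $(Q,\mathcal C_Q)$ (Bernstein et al., 2014, as corrected by Principato and Stoltz, 2025, Appendix D). Theorem 12(b) recovers this for our own forecaster, so no proof below relies on the cited result.

**Lemma 3.** *Let $G(p^\star)$ be the closure of $\{(p^\star(q),q):q\in\Delta\}$. Then*
$$\mathcal C_Q=\operatorname{conv}\{m(p,q):(p,q)\in G(p^\star),\ q\in Q\}.$$
*Moreover, for each $\varepsilon>0$ there is $\eta>0$ such that $m^\star(Q^\eta\cap\Delta)\subseteq(\mathcal C_Q)^\varepsilon$.*

*Proof.* The right-hand side $H$ is compact and convex. Each point generating it is a limit of values $m^\star(q_k)$ with $q_k\to q\in Q$, so $H\subseteq\mathcal C_Q$.

Suppose that $d(q_k,Q)\to0$ while $d(m^\star(q_k),H)>\varepsilon$. A cluster point of $(p^\star(q_k),q_k)$ then yields a generator of $H$ at distance at least $\varepsilon$ from $H$, which is absurd. Hence $m^\star(Q^\eta\cap\Delta)\subseteq H^\varepsilon$ for small $\eta$, and both claims follow. ∎

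Our converse results only use deterministic sequences of mixed actions. Given a strategy and a finite sequence $h=(q_1,\dots,q_T)$, we write $e(h)=\mathbb E[\overline m_T]$ for the expected average payoff against $h$.

**Lemma 4.** *Fix a strategy and a deterministic sequence $(q_t)$. If $\overline m_T\to S$ a.s. for a closed convex set $S$, then $e(q_1,\dots,q_T)\to S$. If $q_t\to q$, then all cluster points of $e(q_1,\dots,q_T)$ are of the form $m(p,q)$ with $p\in\Delta(\mathcal A)$.*

*Proof.* The first claim follows from Jensen's inequality and dominated convergence. For the second, let $\pi_t$ be the law of $a_t$. Then $e(q_1,\dots,q_T)=\frac1T\sum_{t\le T}m(\pi_t,q_t)=m\bigl(\frac1T\sum_{t\le T}\pi_t,\,q\bigr)+o(1)$. ∎

### 2.3 Informal Statements of the Results

Consider a family $\mathcal W$ of worlds. By Lemma 4 applied to constant sequences, a strategy can guarantee or $\rho$-guarantee all of them only if
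$$\forall q\in\Delta,\ \ \exists p\in\Delta(\mathcal A):\qquad m(p,q)\in S\quad\text{for all }(Q,S)\in\mathcal W\text{ with }q\in Q.\tag{$\star$}$$
For the single world $(\Delta,S)$, this is Blackwell's dual condition. Already with two worlds, it is not sufficient.

**Example 5.** Let $\mathcal A=\mathcal B=\{0,1\}$, identify $q$ with the probability of $b=1$, and let $m(a,b)=(ab,a)$. The first coordinate is a cost and the second is a reward. The world $([0,1],\{0\}\times[0,1])$ demands zero cost against all opponents. The world $(\{0\},\{(0,1)\})$ demands the full reward when $q=0$.

Condition $(\star)$ holds: play $1$ if $q=0$, and play $0$ otherwise. By Corollary 8, no strategy guarantees both worlds. By Theorem 15, for every modulus $\rho$, some strategy $\rho$-guarantees both.

**Informal Result 6.**

- Without a modulus, a family is attainable if and only if $(\star)$ holds with a set of responses that has a closed graph.
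- With a modulus, $(\star)$ alone suffices for σ-compact families.
- The family of all exact images is attainable without a modulus if and only if $m^\star$ is continuous. It is attainable with a modulus if and only if $Q\mapsto\mathcal I(Q)$ is of Baire class one.

## 3. First Contribution: Calibrated Responses Form a Complete Class

Call a response function *regular* if the pairs $(p^\star(q),q)$, where $q$ is a continuity point of $p^\star$, are dense in its graph.

**Theorem 7 (complete class).** *For every strategy $\sigma$, there is a regular Borel response function $p_\sigma$ such that $\mathcal C_Q(p_\sigma)\subseteq S$ for every world $(Q,S)$ that $\sigma$ guarantees.*

The point is that $p_\sigma$ depends neither on the world nor on the history, whereas $\sigma$ may react to the same $q$ in different ways after different histories. The proof, in Appendix A.1, builds opponents who converge to $q$ and, along the way, force every average payoff that can still be forced. It remains valid if $\sigma$ observes the $q_t$.

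**Corollary 8 (dual condition for many worlds).** *Let $\mathcal W$ be any family of worlds. One strategy guarantees all of them if and only if there is a compact set $G\subseteq\Delta(\mathcal A)\times\Delta$, projecting onto $\Delta$, such that*
$$m(p,q)\in S\qquad\text{whenever }(p,q)\in G,\ \ (Q,S)\in\mathcal W\ \text{ and }\ q\in Q.$$

*Proof.* For necessity, take $G=G(p_\sigma)$ and apply Lemma 3. For sufficiency, take any $p^\star$ whose graph lies in $G$. Lemma 3 gives $\mathcal C_Q\subseteq S$, and Theorem 12(b) concludes. ∎

In Example 5, such a set $G$ would contain $(\delta_0,q)$ for all $q>0$. It would then contain $(\delta_0,0)$, which violates the second world.

A family of targets $(S_Q)_{Q\in\mathcal K}$ is *attainable* if one strategy guarantees all the worlds $(Q,S_Q)$. It is *minimal* if it is attainable and no other attainable family satisfies $S'_Q\subseteq S_Q$ for all $Q$.

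**Corollary 9 (minimal families).** *The minimal families are exactly the families $(\mathcal C_Q(p^\star))_{Q\in\mathcal K}$ with $p^\star$ regular. Every attainable family contains a minimal one.*

*Proof.* Let $p^\star$ be regular, and let $\sigma$ attain targets $S'_Q\subseteq\mathcal C_Q(p^\star)$. Write $m_\sigma$ for the goal function of $p_\sigma$. At a continuity point $q$ of $p^\star$, we have $\mathcal C_{\{q\}}(p^\star)=\{m^\star(q)\}$, so $m_\sigma(q)=m^\star(q)$ by Theorem 7.

By regularity, each generator of $\mathcal C_Q(p^\star)$ in Lemma 3 is a limit of such common values, along points converging to a point of $Q$. Thus $\mathcal C_Q(p^\star)\subseteq\mathcal C_Q(p_\sigma)\subseteq S'_Q$, which proves minimality. The other claims follow from Theorem 7, since $p_\sigma$ is regular and its enlarged images are attainable. ∎

**Corollary 10.** *One strategy guarantees all the worlds $(\{q\},\{m^\star(q)\})$ if and only if $m^\star$ is continuous. In that case $\mathcal C_Q=\mathcal I(Q)$ for all $Q\in\mathcal K$.*

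*Proof.* For such a strategy $\sigma$, Theorem 7 gives $\mathcal C_{\{q\}}(p_\sigma)=\{m^\star(q)\}$ for all $q$. Hence $m_\sigma=m^\star$, and this function is continuous by Lemma 3. Conversely, if $m^\star$ is continuous, Lemma 3 gives $\mathcal C_Q=\mathcal I(Q)$. ∎

As reported by Principato and Stoltz (2025, Appendix D), the theorem of Bernstein et al. (2014) was stated for piecewise continuous responses and for the targets $\mathcal C'_Q=\bigcap_{\eta>0}\operatorname{conv}m^\star(Q^\eta\cap\Delta)$. The counter-example of Principato and Stoltz concerns a sequence of forecasts. It leaves open whether another proof, or another strategy, could save the statement. Neither can.

**Example 11 (closures are needed by every strategy).** Take the actions of Example 5 and $m(a,b)=(b,a)$. Let $p^\star(0)=\delta_1$, and $p^\star(q)=\delta_0$ for $q>0$. Then $m^\star(0)=(0,1)$, and $m^\star(q)=(q,0)$ for $q>0$.

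The only point of $\operatorname{conv}m^\star([0,\eta])$ with first coordinate $0$ is $(0,1)$. Hence $\mathcal C'_{\{q\}}=\{m^\star(q)\}$ for all $q$, including $q=0$. As $m^\star$ is discontinuous, no strategy attains these targets.

## 4. Second Contribution: Exact Targets under a Modulus

### 4.1 A Calibrated Forecaster That Lands in Prescribed Sets

Calibration brings the forecasts close to $Q$. This is of no use when $m^\star$ jumps at the boundary of $Q$, so we need forecasts on the correct side of the jump.

Fix a modulus $\rho$ and non-empty closed sets $K_1,K_2,\dots\subseteq\Delta$, not necessarily convex. For $n\ge1$ and $c\in\Delta$, let
$$r_n(c)=\min\Bigl(\{1/n\}\cup\{d(c,K_i)/2:\ i\le n,\ c\notin K_i\}\Bigr)>0.$$
For each level $n$, cover $\Delta$ by finitely many open balls with centers $c_j\in\Delta$ and radii $r_j=r_n(c_j)$, where $j\in J_n$. The index sets $J_n$ are taken disjoint. For $j\in J_n$ and $x\in\Delta$, set
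$$\varphi_j(x)=\frac{(r_j-\|x-c_j\|)_+}{\sum_{k\in J_n}(r_k-\|x-c_k\|)_+}.$$
Let $N_n$ be the number of balls of levels at most $n$, and let $\eta_n$ be their smallest radius. Choose a non-decreasing sequence $n(T)\to\infty$ so slowly that
$$\frac{\rho_T+T^{-1/3}+\sqrt{N_{n(T)}/T}}{\eta_{n(T)}}\longrightarrow0.\tag{1}$$
This is possible because the ratio vanishes for each fixed level.

> **Algorithm 1.** Start with $R_{0,j}=0\in\mathbb R^{\mathcal B}$ for all $j$. At round $t\ge1$:
>
> 1. Let $\Psi_t(x)=\sum_{j\in J_{n(t)}}\varphi_j(x)R_{t-1,j}$. Find $\zeta_t\in\Delta$ such that $\langle\Psi_t(\zeta_t),q-\zeta_t\rangle\le0$ for all $q\in\Delta$.
> 2. Set $w_{t,j}=\varphi_j(\zeta_t)$ for $j\in J_{n(t)}$, and $w_{t,j}=0$ otherwise. Draw $j_t\sim w_t$ and forecast $z_t=c_{j_t}$.
> 3. Observe $b_t$ and set $R_{t,j}=R_{t-1,j}+w_{t,j}(\delta_{b_t}-\zeta_t)$.

In Step 1, any Brouwer fixed point of $x\mapsto\operatorname{Proj}_\Delta(x+\Psi_t(x))$ is suitable. The forecasts take countably many values, so $p^\star$ need not be measurable.

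**Theorem 12.** *Algorithm 1 is calibrated. For every response function $p^\star$ and every $Q\in\mathcal K$, the calibrated response run with it satisfies the following almost surely.*

*(a) Against any opponent, $\overline m_T-\frac1T\sum_{t\le T}m^\star(z_t)\to0$.*

*(b) Against a $Q$-restricted opponent, $\overline m_T\to\mathcal C_Q$.*

*(c) Against a $(Q,\rho)$-restricted opponent, $\frac1T\sum_{t\le T}\mathbf 1_{z_t\notin K_i}\to0$ for every $i$ such that $Q\subseteq K_i$.*

The proof is in Appendix A.2. Since the forecaster is calibrated, the earlier guarantees are all kept, and (c) comes in addition to them.

**Definition 13 (envelope).** Fix $p^\star$ and a family $\mathcal W$ of worlds. A countable collection $(K_i)$ of non-empty closed subsets of $\Delta$ is an *envelope* of $\mathcal W$ if, for all $(Q,S)\in\mathcal W$ and $\varepsilon>0$, some $i$ satisfies $Q\subseteq K_i$ and $m^\star(K_i)\subseteq S^\varepsilon$.

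**Corollary 14.** *If Algorithm 1 is run with an envelope of $\mathcal W$, the calibrated response $\rho$-guarantees all the worlds of $\mathcal W$.*

*Proof.* By (c), all but $o(T)$ of the points $m^\star(z_t)$, $t\le T$, lie in the convex set $S^\varepsilon$. We conclude by (a), letting $\varepsilon\to0$ along a sequence. ∎

### 4.2 The Dual Condition Suffices for σ-Compact Families

**Theorem 15.** *Let $\rho$ be a modulus, and let $\mathcal W$ be a countable union of compact families $\mathcal W_k$ of worlds. One strategy $\rho$-guarantees all the worlds of $\mathcal W$ if and only if $(\star)$ holds.*

*Proof.* Necessity was noted in Section 2.3. Conversely, let $p^\star(q)$ be given by $(\star)$. For $k\ge1$ and $P\in\mathcal P$, let $K_{k,P}$ be the union of the sets $Q$ over the worlds $(Q,S)\in\mathcal W_k$ with $S\subseteq P$. These worlds form a compact family, so $K_{k,P}$ is compact. By $(\star)$, we have $m^\star(K_{k,P})\subseteq P$. The non-empty sets $K_{k,P}$ therefore form an envelope. ∎

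### 4.3 When Are the Exact Images Attainable?

A map between metric spaces is of *Baire class one* if the preimage of every open set is a countable union of closed sets.

**Theorem 16.** *Let $p^\star$ be a response function, and let $\mathcal Q\subseteq\mathcal K$ contain all singletons. The following are equivalent.*

*(i) Some strategy ensures $\overline m_T\to\mathcal I(Q)$ a.s., for all $Q\in\mathcal Q$ and all deterministic sequences $(q_t)$ that lie in $Q$ from some round on.*

*(ii) For every modulus $\rho$, there is a calibrated forecaster with which the calibrated response $\rho$-guarantees $(Q,\mathcal I(Q))$ for all $Q\in\mathcal Q$.*

*(iii) The family $\{(Q,\mathcal I(Q)):Q\in\mathcal Q\}$ has an envelope.*

*If $\mathcal Q$ is σ-compact, for instance if $\mathcal Q=\mathcal K$, they are also equivalent to:*

*(iv) The map $Q\mapsto\mathcal I(Q)$ is of Baire class one on $\mathcal Q$.*

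The proof is in Appendix A.3. When (i)–(iii) hold, we say that $m^\star$ is *exact on* $\mathcal Q$. In particular, $m^\star$ is exact on singletons if and only if it is itself of Baire class one. The next section shows that this is far from enough for general convex sets.

## 5. Examples

### 5.1 Semialgebraic Restrictions

Responses obtained by solving linear or polynomial programs, with lexicographic tie-breaking, are semialgebraic. So are polytopes, Euclidean balls and total-variation balls.

**Theorem 17.** *If $p^\star$ is semialgebraic, then $m^\star$ is exact on the class of all semialgebraic sets in $\mathcal K$.*

The proof is in Appendix B.1. One forecaster serves all these sets, with no bound on their degrees or on the lengths of their descriptions.

### 5.2 Polyhedral Goal Functions and General Convex Restrictions

A *subdivision* of $\Delta$ is a finite collection of polytopes, called cells, which contains the non-empty faces of its members and whose relative interiors partition $\Delta$. We call $m^\star$ *polyhedral* if, for some subdivision and each cell $D$, its restriction to $\operatorname{ri}D$ extends to a continuous function $m^\star_D$ on $D$.

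**Theorem 18.** *A polyhedral goal function is exact on $\mathcal K$ if and only if, for all cells $D_0\subsetneq D_1\subsetneq D_2$ and all $x\in\operatorname{ri}D_0$,*
$$m^\star_{D_1}(x)\ \text{ belongs to the segment }\ \bigl[\,m^\star(x),\ m^\star_{D_2}(x)\,\bigr].\tag{2}$$

The proof is in Appendix B.2. The obstruction is a convex set that contains $x$ and otherwise lies in $\operatorname{ri}D_2$, but is extremely flat along $D_1$. Samples cannot tell its points from those of $D_1$ in time. By Theorem 17, this cannot happen with semialgebraic data.

### 5.3 Optimization under Constraints

Let $\mathcal C$ be a closed convex set that satisfies Blackwell's dual condition, and let $\psi:\mathbb R^d\to\mathbb R$ be convex. Define
$$v(q)=\min\{\psi(m(p,q)):\ p\in\Delta(\mathcal A),\ m(p,q)\in\mathcal C\},\qquad\overline v(q)=\lim_{\eta\downarrow0}\ \sup_{\|q'-q\|\le\eta}v(q').$$
By compactness, $v$ is lower semicontinuous. It may jump, as in Example 5 with $\psi(u)=-u_2$. Call a strategy *feasible* if it approaches $\mathcal C$ against all opponents.

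**Corollary 19.** *For every modulus $\rho$, one feasible strategy ensures, for all $Q\in\mathcal K$ and almost surely,*
$$\limsup_{T\to\infty}\psi(\overline m_T)\le\begin{cases}\max_Q\overline v&\text{against $Q$-restricted opponents,}\\ \sup_Qv&\text{against $(Q,\rho)$-restricted opponents.}\end{cases}$$
*No feasible strategy improves either bound for any $Q$, even if it is designed for that $Q$.*

*Proof.* Let $p^\star(q)$ attain $v(q)$. Run Algorithm 1 with the non-empty closed sets $\{v\le c\}$, $c\in\mathbb Q$. Feasibility and the first bound follow from Theorem 12(b) and Lemma 3. The second bound follows from Theorem 12(a) and (c).

Now let a feasible strategy $\sigma$ achieve the bound $c$ against $Q$-restricted opponents. We apply Theorem 7, intersecting the targets with the convex hull of the payoffs to make them compact. It gives $m_\sigma(\Delta)\subseteq\mathcal C$, hence $\psi\circ m_\sigma\ge v$. It also gives $\psi\le c$ on $\mathcal C_Q(p_\sigma)$. This set contains all cluster values of $m_\sigma$ at points of $Q$, so $\overline v\le c$ on $Q$.

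The optimality of the second bound follows from Lemma 4, applied to constant sequences in $Q$. ∎

### 5.4 Adaptive Conformal Inference

We recall the game of Principato and Stoltz (2025), with actions rescaled to integers. Given $T_{\rm cal}\ge1$ distinct positive calibration scores, let $\mathcal A=\{0,\dots,T_{\rm cal}+1\}$ and $\mathcal B=\mathcal A\setminus\{0\}$. The payoff $m(a,b)=(\mathbf 1_{b\le a},\ell_a)$ records miscoverage and interval length, where $\ell_0>\ell_1>\dots>\ell_{T_{\rm cal}+1}=0$.

Fix a miscoverage level $\alpha\in(0,1)$, and let
$$F_a(q)=\sum_{b\le a}q_b,\qquad\kappa(q)=\max\{a:F_a(q)\le\alpha\}.$$
Their strategy BO-ACI is the calibrated response with $p^\star(q)=\delta_{\kappa(q)}$.

**Corollary 20.** *In this game, the following statements hold.*

1. *The family $(\mathcal C_Q)_{Q\in\mathcal K}$ is minimal.*
2. *For every modulus $\rho$, there is a calibrated forecaster with which BO-ACI satisfies, a.s. against any $(Q,\rho)$-restricted opponent and for all $Q\in\mathcal K$,*
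$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\ell_{a_t}\le\max_{q\in Q}\ell_{\kappa(q)}.$$
*With the same forecaster, $\overline m_T\to\mathcal I(Q)$ whenever $Q$ is also semialgebraic.*
3. *The goal function is exact on $\mathcal K$ if and only if $T_{\rm cal}=1$.*

*Proof.* For item 1, fix $q$ and let $k=\kappa(q)\le T_{\rm cal}$. For $s\in(0,1)$, the point $q'=(1-s)q+s\delta_{k+1}$ satisfies $F_k(q')<\alpha<F_{k+1}(q')$. So $p^\star$ equals $\delta_k$ near $q'$. Letting $s\to0$ shows that $p^\star$ is regular, and Corollary 9 applies.

For item 2, run Algorithm 1 with the envelope given by Theorem 17, together with the sets $\{F_a\le\alpha\}$, $a\le T_{\rm cal}$. For $a=\min_Q\kappa$, the set $\{F_a\le\alpha\}$ contains $Q$, and $\ell_\kappa\le\ell_a$ on it. Theorem 12(c) and Corollary 14 conclude.

For item 3, the hyperplanes $\{F_a=\alpha\}$ cut $\Delta$ into a subdivision, and $\kappa$ is constant on the relative interior of each cell. If $T_{\rm cal}=1$, then $\Delta$ is a segment and condition (2) is void.

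If $T_{\rm cal}\ge2$, let $x=\alpha\delta_1+(1-\alpha)\delta_3$ and $x'=\alpha\delta_1+(1-\alpha)\delta_2$. Consider the cells $D_0=\{x\}$, $D_1=[x,x']$ and $D_2=\operatorname{conv}\{x,x',\delta_1\}$. On their relative interiors, $\kappa$ equals $2$, $1$ and $0$, respectively. Thus
$$m^\star(x)=(\alpha,\ell_2),\qquad m^\star_{D_1}(x)=(\alpha,\ell_1),\qquad m^\star_{D_2}(x)=(0,\ell_0).$$
The only point of the segment in (2) with first coordinate $\alpha$ is $(\alpha,\ell_2)$. As $\ell_1\ne\ell_2$, the condition fails. ∎

The length in item 2 is the one that Principato and Stoltz single out as the natural target. When $\alpha$ lies on the calibration grid and $Q$ is the singleton of the uniform distribution, it removes the extra grid step in their bound.

Item 1 concerns the two-dimensional targets. If only an upper bound on the length matters, one may also switch to a randomized response, and Corollary 19 applies.

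## 6. Discussion and Future Work

Under Cesàro restrictions, calibrated responses attain everything that can be attained, so the neighborhoods and closures in their targets reflect a real limitation. Under any modulus, a better forecaster removes them for semialgebraic data and for constrained optimization. What remains is the topological obstruction of Theorems 16 and 18.

**Open questions.** Under a modulus, we characterized σ-compact families of worlds and families of exact images. We have no analogue of Corollary 8 for arbitrary families.

Our results are also asymptotic. No uniform rate exists when $m^\star$ is discontinuous, since $m^\star$ would then be a uniform limit of the polynomials $q\mapsto e(q,\dots,q)$. Rates that depend on $Q$ remain to be studied, as does a version of Algorithm 1 that avoids computing fixed points.

## Outline of the Appendices

Appendix A proves Theorems 7, 12 and 16. Appendix B proves Theorems 17 and 18.

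## Appendix A. Proofs of the Results of Sections 3 and 4

### A.1 Proof of Theorem 7

*Step 1: a family of opponents.* Let $\Omega=\{0,1\}^{\mathbb N}$. Every non-empty compact metric space is a continuous image of $\Omega$, so there is a continuous surjection $\chi:\Omega\to\Delta$. For a binary word $u$, let $X_u$ be the image under $\chi$ of the sequences that start with $u$. We write $\omega|k$ for the first $k$ digits of $\omega\in\Omega$. Let $V_1,V_2,\dots$ list the open balls of $\mathbb R^d$ with rational centers and radii, each one infinitely often.

We attach to each word $u$ a finite sequence $h_u$ of mixed actions, starting with the empty sequence for the empty word. Let $u$ have length $k\ge1$, and let $u'$ be $u$ without its last digit.

- If some non-empty finite sequence $g$ of points of $X_u$ satisfies $e(h_{u'}g)\in V_k$, choose one and set $h_u=h_{u'}g$.
- Otherwise, obtain $h_u$ by appending one arbitrary point of $X_u$ to $h_{u'}$.

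For $\omega\in\Omega$, the sequences $h_{\omega|k}$ are prefixes of one infinite sequence $h_\omega$. The sets $X_{\omega|k}$ shrink to $\chi(\omega)$, so $h_\omega$ converges to $\chi(\omega)$.

Let $\Gamma(\omega)$ be the non-empty set of cluster points of $e$ along the prefixes of $h_\omega$. Lemma 4 gives two properties. First, each point of $\Gamma(\omega)$ is of the form $m(p,\chi(\omega))$. Second, $\Gamma(\omega)\subseteq S$ whenever $\sigma$ guarantees $(Q,S)$ and $\chi(\omega)\in Q$, because $h_\omega$ is then $Q$-restricted.

*Step 2: the graph of $\Gamma$ is closed.* Let $\omega_j\to\omega$ and $\gamma_j\to\gamma$, with $\gamma_j\in\Gamma(\omega_j)$. Fix a rational ball $V\ni\gamma$ and an index $k$ such that $V_k=V$. For large $j$, we have $\omega_j|k=\omega|k$ and $\gamma_j\in V$.

The sequence $h_{\omega_j}$ then consists of $h_{\omega|(k-1)}$ followed by points of $X_{\omega|k}$. It has arbitrarily long prefixes at which $e$ lies in $V$. So the first rule of Step 1 applied to the word $\omega|k$, and $e(h_{\omega|k})\in V$.

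This holds for infinitely many $k$, and for every rational ball $V\ni\gamma$. Hence $\gamma\in\Gamma(\omega)$.

It follows that the set
$$G_0=\bigl\{(p,\chi(\omega)):\ p\in\Delta(\mathcal A),\ \omega\in\Omega,\ m(p,\chi(\omega))\in\Gamma(\omega)\bigr\}$$
is compact. By Step 1, it projects onto $\Delta$. Also, $m(p,q)\in S$ whenever $(p,q)\in G_0$, $q\in Q$ and $\sigma$ guarantees $(Q,S)$. By Lemma 3, every response function whose graph lies in $G_0$ satisfies the inclusions claimed.

*Step 3: a regular selection.* The intersection of a chain of compact sets that project onto $\Delta$ still projects onto $\Delta$. By Zorn's lemma, $G_0$ contains a minimal compact set $G$ with this property. Let $G_q=\{p:(p,q)\in G\}$, and let $p_\sigma(q)$ be the lexicographically smallest point of $G_q$. As $G$ is compact, this selection is Borel.

Let $B\times U$ be a product of relatively open sets that meets $G$. By minimality, the projection of the compact set $G\setminus(B\times U)$ misses a non-empty open set $U'$. Necessarily,
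$$U'\subseteq U\qquad\text{and}\qquad G_q\subseteq B\ \text{ for all }q\in U'.\tag{3}$$

Let $O_k$ be the union of the open sets $U'$ for which $\bigcup_{q\in U'}G_q$ has diameter at most $1/k$. By (3), applied with small balls $B$, the open set $O_k$ is dense. By Baire's theorem, $O=\bigcap_kO_k$ is dense, and $p_\sigma$ is continuous at each point of $O$.

Finally, (3) shows that every product $B\times U$ meeting $G$ contains a pair $(p_\sigma(q),q)$ with $q\in U'\cap O$. So $p_\sigma$ is regular. ∎

### A.2 Proof of Theorem 12

By the Hoeffding–Azuma inequality and the Borel–Cantelli lemma, a martingale with bounded increments is a.s. $O(T^{2/3})$. We use this fact repeatedly. Note also that $w_{t,j}>0$ implies $\|c_j-\zeta_t\|\le r_j\le1/n(t)$.

*Step 1: a deterministic bound.* By the choice of $\zeta_t$,
$$\sum_j\|R_{t,j}\|^2=\sum_j\|R_{t-1,j}\|^2+2\langle\Psi_t(\zeta_t),\delta_{b_t}-\zeta_t\rangle+\|\delta_{b_t}-\zeta_t\|^2\sum_jw_{t,j}^2\le\sum_j\|R_{t-1,j}\|^2+2.$$
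At most $N_{n(T)}$ of the vectors $R_{T,j}$ are non-zero. The Cauchy–Schwarz inequality gives
$$\sum_j\|R_{T,j}\|\le\sqrt{2N_{n(T)}T},\tag{4}$$
which is $o(T)$ by (1).

*Step 2: calibration and claim (a).* Let $(L_j)$ be a fixed, uniformly bounded family of linear maps on $\mathbb R^{\mathcal B}$. Given the past and $b_t$, the index $j_t$ has law $w_t$. So $\sum_{t\le T}L_{j_t}(\delta_{b_t}-z_t)$ differs by a martingale with bounded increments from
$$\sum_{t\le T}\sum_jw_{t,j}L_j(\delta_{b_t}-c_j)=\sum_jL_jR_{T,j}+\sum_{t\le T}\sum_jw_{t,j}L_j(\zeta_t-c_j).$$
The right-hand side is $o(T)$, by (4) and because $n(t)\to\infty$.

Taking $L_j=\mathbf 1_{c_j\in E}\,\mathrm{Id}$ proves calibration. Taking $L_j=m(p^\star(c_j),\cdot)$ proves (a), since the terms $m(a_t,b_t)-m(p^\star(z_t),b_t)$ are bounded martingale increments.

*Step 3: distances to $Q$.* Let $u_j$ be a subgradient at $c_j$ of the convex $1$-Lipschitz function $d(\cdot,Q)$, so that $\|u_j\|\le1$. If $w_{t,j}>0$, then
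$$d(c_j,Q)\le d(q_t,Q)+\langle u_j,c_j-q_t\rangle\le d(q_t,Q)+r_j+\langle u_j,\zeta_t-\delta_{b_t}\rangle+\langle u_j,\delta_{b_t}-q_t\rangle.$$
Fix a set $J$ of indices. Multiply by $w_{t,j}$ and sum over $j\in J$ and $t\le T$. The first inner products add up to $-\sum_{j\in J}\langle u_j,R_{T,j}\rangle$. The second ones form a martingale with bounded increments, because $w_t$ is determined by the past. By (4), almost surely,
$$\sum_{t\le T}\sum_{j\in J}w_{t,j}\bigl(d(c_j,Q)-r_j\bigr)\le\sum_{t\le T}d(q_t,Q)+\sqrt{2N_{n(T)}T}+O(T^{2/3}).\tag{5}$$

For (b), let $J$ contain all indices. Then (5) gives $\frac1T\sum_{t\le T}\sum_jw_{t,j}\,d(c_j,Q)\to0$. By martingale convergence, $\frac1T\sum_{t\le T}d(z_t,Q)\to0$. For each $\eta>0$, all but $o(T)$ of the forecasts thus lie in $Q^\eta$. Lemma 3 and (a) conclude.

For (c), let $J$ be the set of indices $j$ of level at least $i$ such that $c_j\notin K_i$. For these indices, $d(c_j,Q)\ge d(c_j,K_i)\ge2r_j$. The left-hand side of (5) is therefore at least $\eta_{n(T)}\sum_{t\le T}\sum_{j\in J}w_{t,j}$.

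Since $\sum_{t\le T}d(q_t,Q)=O(T\rho_T)$, condition (1) shows that this double sum is $o(T)$. By martingale convergence, $j_t\in J$ in only $o(T)$ of the first $T$ rounds. Finally, only finitely many rounds have $n(t)<i$. ∎

### A.3 Proof of Theorem 16

Corollary 14 and the calibration of Algorithm 1 show that (iii) implies (ii). It is immediate that (ii) implies (i).

*Step 1: (i) implies (iii).* Fix a strategy as in (i). Write $hq^k$ for the sequence $h$ followed by $k$ copies of $q$. For a finite sequence $h$ of rational mixed actions and for $P\in\mathcal P$, define
$$K(h,P)=\{q\in\Delta:\ e(hq^k)\in P\ \text{ for all }k\ge1\}.$$
There are countably many such sets. Each is closed, because $e(hq^k)$ is a polynomial in $q$. By (i) for singletons and Lemma 4, we have $e(hq^k)\to m^\star(q)$ as $k\to\infty$. Hence $m^\star(K(h,P))\subseteq P$.

Fix $Q\in\mathcal Q$ and $\varepsilon>0$. We claim that some finite sequence $h_0$ of points of $Q$ satisfies
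$$e(h_0q^k)\in\mathcal I(Q)^\varepsilon\qquad\text{for all }q\in Q\text{ and }k\ge1.$$
Otherwise, every finite sequence in $Q$ could be extended within $Q$ so as to bring $e$ outside $\mathcal I(Q)^\varepsilon$. Iterating would give an infinite sequence in $Q$ that contradicts (i) and Lemma 4.

We now replace $h_0=(q_1,\dots,q_s)$ by a nearby rational sequence $h=(q'_1,\dots,q'_s)$. For any common continuation $g$, the two product laws of the opponent's pure actions are within $\sum_{t\le s}\|q_t-q'_t\|_1$ in $\ell_1$-distance. Given these pure actions, the expected average payoff is the same bounded function in both cases. Thus
$$\|e(h_0g)-e(hg)\|\le\max_{a,b}\|m(a,b)\|\,\sum_{t\le s}\|q_t-q'_t\|_1,$$
and we choose $h$ to make this at most $\varepsilon$.

Pick $P\in\mathcal P$ with $\mathcal I(Q)^{2\varepsilon}\subseteq P\subseteq\mathcal I(Q)^{3\varepsilon}$. Then $Q\subseteq K(h,P)$ and $m^\star(K(h,P))\subseteq\mathcal I(Q)^{3\varepsilon}$. So the non-empty sets $K(h,P)$ form an envelope.

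*Step 2: (iii) implies (iv).* Let $s_\lambda(Q)=\sup_{q\in Q}\langle\lambda,m^\star(q)\rangle$ be the support function of $\mathcal I(Q)$. Within $\mathcal Q$, the envelope property gives
$$\{s_\lambda<c\}=\bigcup_{i:\ \sup_{K_i}\langle\lambda,m^\star\rangle<c}\{Q:Q\subseteq K_i\},\qquad\{s_\lambda>c\}=\bigcup_{i:\ \inf_{K_i}\langle\lambda,m^\star\rangle>c}\{Q:Q\cap K_i\ne\emptyset\}.$$
The second identity uses the envelope property for singletons. Both right-hand sides are countable unions of closed sets.

On uniformly bounded compact convex sets, the Hausdorff topology is generated by the values of the support function at rational $\lambda$. The preimage under $\mathcal I$ of an open set is therefore a countable union of finite intersections of the sets displayed. This proves (iv).

*Step 3: (iv) implies (iii) when $\mathcal Q$ is σ-compact.* Fix $k\ge1$, and cover the range of $\mathcal I$ by countably many open Hausdorff balls of radius $1/k$. Their preimages are countable unions of closed subsets of $\mathcal Q$, hence are σ-compact. So $\mathcal Q$ is a countable union of non-empty compact families $\mathcal F$, on each of which any two values of $\mathcal I$ are within distance $2/k$.

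The set $K_{\mathcal F}=\bigcup_{Q\in\mathcal F}Q$ is compact, and $m^\star(K_{\mathcal F})\subseteq\mathcal I(Q)^{2/k}$ for every $Q\in\mathcal F$. These sets, collected over all $k$, form an envelope. ∎

## Appendix B. Proofs of the Results of Section 5

### B.1 Proof of Theorem 17

We use three classical facts (Bochnak, Coste and Roy, 1998, Chapter 2 and Theorem 9.3.2).

- A set defined by a first-order formula over semialgebraic sets is semialgebraic (Tarski–Seidenberg).
- A semialgebraic set is a finite union of locally closed sets, hence is σ-compact.
- Let $X\subseteq U\times\mathbb R^{\mathcal B}$ and $U$ be semialgebraic. Then $U$ has a finite semialgebraic partition $(U_l)$ such that $X\cap(U_l\times\mathbb R^{\mathcal B})$ is homeomorphic to a product $U_l\times Y_l$, by a map that preserves the first coordinate (Hardt's triviality theorem).

Fix $P\in\mathcal P$. The set $E=\{q\in\Delta:m^\star(q)\in P\}$ is semialgebraic. It suffices to find countably many compact subsets of $E$ such that every non-empty compact semialgebraic subset of $E$ lies in one of them. Collecting these sets over all $P$ then gives an envelope.

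Treat the coefficients of the defining polynomials as parameters. Every semialgebraic subset of $\mathbb R^{\mathcal B}$ is then a fiber $X_u=\{q:(u,q)\in X\}$ of one of countably many semialgebraic sets $X$. Fix such an $X$, and let $U$ be the set of parameters $u$ for which $X_u$ is non-empty, closed and contained in $E$. By the first fact, $U$ is semialgebraic.

Apply Hardt's theorem over $U$. Each $Y_l$ is homeomorphic to a fiber, so it is compact. Write each $U_l$ as a countable union of compact sets $L$. For each of them, $\bigcup_{u\in L}X_u$ is a continuous image of $L\times Y_l$, and is thus a compact subset of $E$. These countably many sets have the required property. ∎

### B.2 Proof of Theorem 18

By Theorem 16, we must decide whether the exact images have an envelope.

*Step 1: sufficiency of (2).* Consider the non-empty finite unions of sets $V\cap D$, where $D$ is a cell and $V$ is a closed ball with rational center and radius. These are countably many closed sets. We show that they form an envelope.

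Fix $Q\in\mathcal K$, $\varepsilon>0$ and $x\in Q$. Let $D_0$ be the cell with $x\in\operatorname{ri}D_0$. It is a face of every cell that contains $x$. Let $\mathcal D_x$ be the set of cells $D$ such that $x\in\operatorname{cl}(Q\cap\operatorname{ri}D)$. For $D\in\mathcal D_x$, continuity gives $m^\star_D(x)\in\mathcal I(Q)$.

Choose a rational closed ball $V$, with $x$ in its interior, so small that:

- $V$ meets only cells that contain $x$;
- $Q\cap V$ is covered by the cells of $\mathcal D_x$;
- $\|m^\star_D(y)-m^\star_D(x)\|\le\varepsilon$ for all cells $D$ and all $y\in V\cap D$.

Let $K_x=V\cap\bigcup_{D\in\mathcal D_x}D$. Any $y\in K_x$ lies in the relative interior of a face $D_1$ of some $D_2\in\mathcal D_x$. As $D_1$ meets $V$, we have $D_0\subseteq D_1\subseteq D_2$.

Both $m^\star(x)$ and $m^\star_{D_2}(x)$ belong to $\mathcal I(Q)$. So does $m^\star_{D_1}(x)$, by (2), or trivially if two of the three cells coincide. Therefore $m^\star(y)=m^\star_{D_1}(y)\in\mathcal I(Q)^\varepsilon$.

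Each $K_x$ contains a neighborhood of $x$ in $Q$. By compactness, a finite union $K$ of these sets contains $Q$, and it satisfies $m^\star(K)\subseteq\mathcal I(Q)^\varepsilon$.

*Step 2: necessity of (2).* Suppose that (2) fails for $D_0\subsetneq D_1\subsetneq D_2$ at $x$. Let $\Lambda$ be the segment in (2), and let $3\varepsilon=d(m^\star_{D_1}(x),\Lambda)>0$. Choose an open ball $V$ around $x$ such that
$$m^\star(V\cap\operatorname{ri}D_2)\subseteq\Lambda^\varepsilon\qquad\text{and}\qquad m^\star(V\cap\operatorname{ri}D_1)\cap\Lambda^{2\varepsilon}=\emptyset.$$

Assume that an envelope exists. List as $K_1,K_2,\dots$, with repetitions if needed, those of its members whose image under $m^\star$ lies in $\Lambda^{2\varepsilon}$. There is at least one, by the envelope property for $\{x\}$.

Pick points $x_i\in V\cap\operatorname{ri}D_1$ with $x_i\to x$. Then $x_i\notin K_i$. The set $K_i$ is closed, and $x_i$ belongs to the closure of $\operatorname{ri}D_2$. So there is a point $x'_i\in(V\cap\operatorname{ri}D_2)\setminus K_i$ with $\|x'_i-x_i\|\le1/i$.

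The set $\{x,x'_1,x'_2,\dots\}$ is compact, so its convex hull $Q$ belongs to $\mathcal K$. A convex combination of points of $D_2$ that gives positive weight to a point of $\operatorname{ri}D_2$ lies in $\operatorname{ri}D_2$. Hence $Q\subseteq\{x\}\cup(V\cap\operatorname{ri}D_2)$, and $\mathcal I(Q)\subseteq\Lambda^\varepsilon$.

By the envelope property, some member $K$ contains $Q$ and satisfies $m^\star(K)\subseteq\Lambda^{2\varepsilon}$. This member is some $K_i$ of the list. But $x'_i\in Q\setminus K_i$, a contradiction. ∎
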